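\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\vcal}{\mathcal{V}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\rad}{\mathfrak{R}_S}

\title{A Short Proof of Initialization-dependent Path-norm Bounds\\ for Shallow Neural Networks}
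\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rademacher complexity of a shallow neural network with a Lipschitz activation can be bounded through the path-norm of its displacement from initialization. Lei and Xie proved this by combining a dyadic peeling of the neurons, the Efron--Stein inequality and a concentration inequality for suprema of Rademacher processes. In this paper, we give a proof that needs none of these tools. We subtract a multiple of the path-norm from the Rademacher process before applying the contraction principle. Each neuron can then be replaced by a linear function, and the only random variable left to estimate is the Euclidean norm of a signed sum of the inputs. The proof is elementary and self-contained. It yields the full theorem with smaller constants, including its extension to classes with a path-norm constraint.
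\end{abstract}

\section{Introduction}

Neural networks can predict well with far more weights than training examples. Norm-based generalization bounds address this fact by measuring how large the weights are, rather than how many there are~\citep{neyshabur2015norm,bartlett2017,golowich2018}. Training often moves the weights only a little, so it is useful to take the norm of their displacement from initialization~\citep{dziugaite2017,nagarajan2019,neyshabur2019}.

This change creates a technical difficulty. The classical analysis of ReLU networks rescales every hidden weight vector to unit length, which reduces the network to a single neuron. Rescaling a displacement has no such effect, and neither does rescaling under a general Lipschitz activation. Lei and Xie~\citep{lei2026} overcame this difficulty for shallow neural networks (SNNs). Their main theorem is a data-dependent complexity bound in terms of a path-norm centered at the initialization, with explicit constants. Its proof treats small and large displacements by different methods, and divides the large ones further into dyadic shells. This leads to the following question.

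\medskip
{\itshape Can an SNN be reduced to a single linear function without rescaling its neurons or sorting them by size?}
\medskip

We show that it can. Our contributions are the following.
\begin{enumerate}
\item We give a short proof of \citep[Theorem~1]{lei2026}. It rests on the contraction principle and one Gaussian integral, and we prove both of the resulting lemmas in a few lines.
\item The same proof covers every subclass on which the path-norm is bounded, which is the form needed for generalization bounds. It keeps the iterated-logarithmic dependency on the Frobenius radii obtained in \citep{lei2026}.
\item The constants improve. The leading coefficient $2+\sqrt5$ becomes $1$, which is optimal, and the coefficient of the spectral term is at least halved.
\end{enumerate}

Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:setup} fixes the notation. The results are stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes.

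\section{Related Work\label{sec:work}}

We discuss first the known bounds and then the sources of our techniques.

\medskip
\noindent\textbf{Complexity bounds}. Path-norm and Frobenius-norm bounds for homogeneous activations were derived in \citep{neyshabur2015norm,golowich2018}. The work~\citep{vardi2022} obtained a width-independent Frobenius-norm bound for SNNs with Lipschitz activations, with norms measured from the origin. For a nonzero initialization, the work~\citep{bartlett2017} used covering numbers and a mixed matrix norm. Frobenius-norm bounds followed for the ReLU~\citep{neyshabur2019}, for smooth activations~\citep{magen2023} and, by approximate description length, for Lipschitz activations~\citep{daniely2024}. The recent work~\citep{shamir2026} treats deep networks by random compression, without a reference matrix. The closest work is \citep{lei2026}, from which we take the statement, the centered path-norm and the treatment of the network at initialization. We know of no other proof of that theorem.

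\medskip
\noindent\textbf{Offsets and contraction}. The contraction principle is classical~\citep{ledoux1991}. The version with an arbitrary additive term, and the proof of it that we reproduce, are due to Meir and Zhang~\citep{meir2003}. Subtracting a penalty from a process in order to avoid a localization argument is the idea behind shifted and offset processes~\citep{wegkamp2003,liang2015}. The offset there is quadratic in the function values, whereas ours is a norm of the parameters.

\medskip
\noindent\textbf{Moment estimates}. We bound the exponential moment of a squared norm by the Gaussian linearization used by Hsu, Kakade and Zhang~\citep{hsu2012}. The expression $\lambda+N\ebb(Y-\lambda)_+$ that appears below is a known bound for the expected maximum of $N$ dependent copies of $Y$~\citep{lai1976}. Its minimum over $\lambda$ is the conditional value-at-risk~\citep{rockafellar2000}.

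\section{Problem Setup\label{sec:setup}}

We work in the setting of \citep{lei2026}. Fix a sample $S=\{(\bx_i,y_i)\}_{i=1}^n$ and put $\bX=(\bx_1,\ldots,\bx_n)\in\rbb^{d\times n}$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Euclidean, Frobenius and spectral norms, so that
\[
\|\bX\|_F=\Big(\sum_{i=1}^n\|\bx_i\|_2^2\Big)^{\frac12},\qquad \|\bX\|_\sigma=\Big\|\sum_{i=1}^n\bx_i\bx_i^\top\Big\|_\sigma^{\frac12}.
\]
Let $a_+=\max\{a,0\}$ and $\log_+a=\log\max\{a,1\}$, where $\log$ is the natural logarithm. The indices $i$, $j$ and $k$ range over the $n$ examples, the $m$ hidden neurons and the $c$ outputs. All variables $\sigma_i,\sigma_{ik}$ are independent uniform signs, and $\bs=(\sigma_1,\ldots,\sigma_n)^\top$.

Let $\gamma:\rbb\to\rbb$ be $G_\gamma$-Lipschitz, where $G_\gamma>0$. A matrix $\bW\in\rbb^{m\times d}$ with rows $\bw_j^\top$ and a matrix $\bV=(v_{kj})\in\rbb^{c\times m}$ define the SNN $\Psi_{\bW,\bV}$, whose $k$-th output at $\bx$ is $\sum_jv_{kj}\gamma(\bx^\top\bw_j)$. Given an initialization $\bW^{(0)}$ and radii $R_W,R_V\geq0$, put
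\[
\wcal=\{\bW:\|\bW-\bW^{(0)}\|_F\leq R_W\},\qquad\vcal=\{\bV:\|\bV\|_F\leq R_V\}.
\]
Throughout, $\kcal$ is a nonempty subset of $\wcal\times\vcal$, and $\gcal_\kcal=\{\Psi_{\bW,\bV}:(\bW,\bV)\in\kcal\}$.

\begin{definition}[Vector-valued Rademacher complexity~\citep{maurer2016}]
The complexity of $\gcal_\kcal$ on $S$ is
\[
\rad(\gcal_\kcal)=\frac1n\ebb\sup_{(\bW,\bV)\in\kcal}\sum_{i,j,k}\sigma_{ik}v_{kj}\gamma(\bx_i^\top\bw_j).
\]
\end{definition}

\begin{definition}[Path-norm~\citep{lei2026}]
The path-norm centered at $\bW^{(0)}$ is
\[
\kappa(\bW,\bV)=\sum_{j,k}|v_{kj}|\,\|\bw_j-\bw_j^{(0)}\|_2.
\]
\end{definition}

The Cauchy--Schwarz inequality over the pairs $(j,k)$ gives
\begin{equation}\label{eq:cs}
\kappa(\bW,\bV)\leq\sqrt c\,R_WR_V\qquad\text{on }\wcal\times\vcal.
\end{equation}
The initialization enters the bounds through the quantity
\[
A_0=\Big(c\sum_{i,j}\gamma^2(\bx_i^\top\bw_j^{(0)})\Big)^{\frac12}.
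\]

\section{Main Results\label{sec:result}}

\subsection{Complexity and Generalization Bounds}

We first state the bound that our argument produces. The proof is in Section~\ref{sec:proof-rad}.

\begin{theorem}[Complexity Bounds]\label{thm:main}
Let $R_\kappa>0$ be an upper bound for $\kappa$ on $\kcal$, and let
\[
N=2mc\Big(1+\log_+\frac{R_WR_V}{R_\kappa}\Big).
\]
Then
\begin{equation}\label{eq:main}
\rad(\gcal_\kcal)\leq\frac{R_VA_0}{n}+\frac{G_\gamma R_\kappa}{n}\Big(\|\bX\|_F+\sqrt{2\log N}\,\|\bX\|_\sigma\Big).
\end{equation}
In particular, for $\kcal=\wcal\times\vcal$ this holds with $R_\kappa=\sqrt c\,R_WR_V$ and $N=2mc$.
\end{theorem}

The theorem of Lei and Xie follows by comparing constants.

\begin{corollary}[Bounds of Lei and Xie]\label{cor:lx}
Suppose that $\kappa^*=\sup_\kcal\kappa$ is positive, and let
\[
c_m=2\sqrt2\Big(1+\frac1{2\log(2mc)}\Big)\log^{\frac12}\Big(2mc\Big\lceil\log_2\frac{2R_WR_V\sqrt{cm}}{\kappa^*}\Big\rceil\Big).
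\]
Then
\begin{align}
\rad(\gcal_\kcal)&\leq\frac{R_VA_0}{n}+\frac{G_\gamma\kappa^*}{n}\Big((2+\sqrt5)\|\bX\|_F+c_m\|\bX\|_\sigma\Big)\label{eq:lx-a}\\
&\leq\frac{R_VA_0}{n}+\frac{G_\gamma\sqrt c\,R_WR_V}{n}\Big((2+\sqrt5)\|\bX\|_F+c_m\|\bX\|_\sigma\Big).\label{eq:lx-b}
\end{align}
Both bounds remain true with $1$ in place of $2+\sqrt5$ and $c_m/2$ in place of $c_m$.
\end{corollary}

\begin{remark}[Comparison]
For $\kcal=\wcal\times\vcal$, Eq.~\eqref{eq:lx-a} and Eq.~\eqref{eq:lx-b} are the two inequalities of \citep[Theorem~1]{lei2026}. Proposition~12 of that paper applies the first one to the subset on which $\kappa\leq R_\kappa$, and this is why we allow an arbitrary $\kcal$. If $\kappa^*=0$, then $c_m$ is undefined, and letting $R_\kappa\to0$ in Eq.~\eqref{eq:main} gives $\rad(\gcal_\kcal)\leq R_VA_0/n$.

The coefficient $1$ of $\|\bX\|_F$ cannot be lowered. Take $m=c=1$, $\gamma(a)=a$, $\bW^{(0)}=0$, $\kcal=\wcal\times\vcal$ and orthonormal inputs. Then $n\rad(\gcal_\kcal)=R_WR_V\sqrt n$, and Theorem~\ref{thm:main} bounds this by $R_WR_V(\sqrt n+\sqrt{2\log2})$.
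\end{remark}

\begin{remark}[Idea and Novelty]
Let $Z(\bu)$ be the change in the Rademacher sum of one neuron when its weight vector moves by $\bu$. To extract the path-norm, one has to compare $Z(\bu)$ with $\|\bu\|_2$. The work~\citep{lei2026} uses the \emph{ratio} $Z(\bu)/\|\bu\|_2$. Contraction does not apply to this ratio, so the denominator is first made nearly constant by peeling. We use the \emph{difference} $Z(\bu)-\lambda\|\bu\|_2$, to which contraction applies directly:
\[
\ebb\sup_{\|\bu\|_2\leq r}\big[Z(\bu)-\lambda\|\bu\|_2\big]\leq r\,\ebb\big(\|\bX\bs\|_2-\lambda\big)_+\qquad(G_\gamma=1).
\]
Weighted by $|v_{kj}|$, the subtracted terms add up to exactly $\lambda\kappa(\bW,\bV)$. The right-hand side decays like a Gaussian tail once $\lambda$ exceeds $\|\bX\|_F$, so we can afford to sum it over all neurons and outputs.
\end{remark}

A generalization bound follows in the usual way. Suppose that $S$ is an i.i.d.\ sample, independent of $\bW^{(0)}$. Let $F(\bW,\bV)$ and $F_S(\bW,\bV)$ be the population and sample means of a loss $\ell_y(\Psi_{\bW,\bV}(\bx))$.

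\begin{theorem}[Generalization Bounds]\label{thm:gen}
Let every $\ell_y:\rbb^c\to\rbb$ be $G$-Lipschitz for the Euclidean norm, let the losses $\ell_y(\Psi_{\bW,\bV}(\bx))$ lie in $[0,b]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\bW,\bV)$ satisfies
\begin{multline}\label{eq:gen}
F(\bW,\bV)-F_S(\bW,\bV)\leq\frac{2\sqrt2G}{n}\Big(r_2A_0+G_\gamma r_3\big(\|\bX\|_F+\sqrt{2\log N'}\,\|\bX\|_\sigma\big)\Big)\\
+3b\Big(\frac{\log\big(2\delta^{-1}\prod_{l=1}^3r_l(r_l+1)\big)}{2n}\Big)^{\frac12}.
\end{multline}
Here $r_1,r_2,r_3$ are the least positive integers that are at least $\|\bW-\bW^{(0)}\|_F$, $\|\bV\|_F$ and $\kappa(\bW,\bV)$, respectively, and $N'=2mc(1+\log(r_1r_2))$.
\end{theorem}

This is the explicit inequality behind \citep[Theorem~3]{lei2026}, with the smaller constants of Theorem~\ref{thm:main}.

\subsection{Comparison with the Existing Proof}

Table~\ref{tab:comp} lists the steps of the two proofs. They bound the network at initialization in the same way, and both use contraction. The proof in \citep{lei2026} also needs a variance bound for one family of nonlinear suprema and a tail bound, quoted from \citep{maurer2014}, for another. Our proof needs only the means of nonlinear suprema. Its one exponential moment concerns $\|\bX\bs\|_2$, which does not involve the network.

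The iterated logarithm comes from the number of shells in \citep{lei2026}, and from the integral $\int_0^{R_V}\min\{R_W,R_\kappa/t\}\,\mathrm dt$ here. For the class $\wcal\times\vcal$ the integrand is constant, and the iterated logarithm disappears.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3.2cm}|p{5.9cm}|p{4.6cm}|}
\hline
Step & Proof in \citep{lei2026} & This paper\\ \hline
Small displacements & threshold; second moment by the Efron--Stein inequality & no separate case\\ \hline
Large displacements & dyadic shells; normalized classes; contraction on each shell & contraction with an offset\\ \hline
Combining neurons & multiple Rademacher complexity of a union of classes & linearity of expectation\\ \hline
Tail estimate & concentration of suprema; union bound; integration of the tail & one Gaussian integral\\ \hline
\end{tabular}
\caption{Steps in the two proofs of the complexity bound.}\label{tab:comp}
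\end{table}

\section{Proof of Main Results\label{sec:proof}}

\subsection{Necessary Lemmas}

The first lemma says that contraction is unaffected by an additive term.

\begin{lemma}[Contraction with an Offset~\citep{meir2003}]\label{lem:contraction}
Let $h,a_1,\ldots,a_n$ be bounded real functions on a nonempty set $U$, and let $\psi_1,\ldots,\psi_n:\rbb\to\rbb$ be $1$-Lipschitz. Then
\[
\ebb\sup_{\bu\in U}\Big[h(\bu)+\sum_i\sigma_i\psi_i(a_i(\bu))\Big]\leq\ebb\sup_{\bu\in U}\Big[h(\bu)+\sum_i\sigma_ia_i(\bu)\Big].
\]
\end{lemma}
\begin{proof}
For $n=1$, twice the left-hand side equals
\[
\sup_{\bu,\bu'}\big[h(\bu)+h(\bu')+\psi_1(a_1(\bu))-\psi_1(a_1(\bu'))\big]\leq\sup_{\bu,\bu'}\big[h(\bu)+h(\bu')+|a_1(\bu)-a_1(\bu')|\big].
\]
By symmetry in $\bu$ and $\bu'$ the absolute value can be dropped, which leaves twice the right-hand side. For general $n$, remove the $\psi_i$ one at a time, conditioning on the other signs and absorbing their terms into $h$.
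\end{proof}

The second lemma chooses the size of the offset. Its first display is the computation of \citep{hsu2012}.

\begin{lemma}[Choice of the Offset]\label{lem:offset}
For every real $N\geq2$ there is a $\lambda\geq0$ such that
\[
\lambda+N\,\ebb\big(\|\bX\bs\|_2-\lambda\big)_+\leq\|\bX\|_F+\sqrt{2\log N}\,\|\bX\|_\sigma.
\]
\end{lemma}
\begin{proof}
We may assume $\bX\neq0$. Write $Y=\|\bX\bs\|_2$, $\alpha=\|\bX\|_F$, $\beta=\|\bX\|_\sigma$ and $s=\sqrt{2\log N}>1$. Put $\mu=\alpha+s\beta$ and $\theta=s/(\beta\mu)$, so that $1-\theta\beta^2=\alpha/\mu>0$. Let $\bg$ be an independent standard Gaussian vector in $\rbb^d$. The eigenvalues $\rho_l$ of $\bX\bX^\top$ lie in $[0,\beta^2]$ and sum to $\alpha^2$. Using $\cosh z\leq e^{z^2/2}$, and then $(1-z)^{-1}\leq e^{z/(1-z)}$ for $z<1$, we get
\[
\ebb e^{\theta Y^2/2}=\ebb e^{\sqrt\theta\,\bg^\top\bX\bs}\leq\ebb e^{\theta\|\bX^\top\bg\|_2^2/2}=\prod_{l=1}^d(1-\theta\rho_l)^{-\frac12}\leq\exp\Big(\frac{\theta\alpha^2}{2(1-\theta\beta^2)}\Big)=e^{\theta\alpha\mu/2}.
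\]
Take $\lambda=\mu-1/(\theta\mu)=\alpha+(s-1/s)\beta\geq0$. Then
\[
\theta\mu(Y-\lambda)_+=\big(1+\theta\mu(Y-\mu)\big)_+\leq e^{\theta\mu(Y-\mu)}\leq e^{\theta(Y^2-\mu^2)/2}.
\]
The last term has mean at most $e^{\theta\mu(\alpha-\mu)/2}=e^{-s^2/2}=1/N$. Hence $N\ebb(Y-\lambda)_+\leq1/(\theta\mu)=\mu-\lambda$.
\end{proof}

\subsection{Proof of the Complexity Bounds\label{sec:proof-rad}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After dividing $\gamma$ by $G_\gamma$, we may assume $G_\gamma=1$. Write $\bu_j=\bw_j-\bw_j^{(0)}$ and
\[
Z_{jk}(\bu)=\sum_i\sigma_{ik}\big(\gamma(\bx_i^\top\bw_j^{(0)}+\bx_i^\top\bu)-\gamma(\bx_i^\top\bw_j^{(0)})\big).
\]
The matrix $\mathbf M$ with entries $M_{kj}=\sum_i\sigma_{ik}\gamma(\bx_i^\top\bw_j^{(0)})$ satisfies $\ebb\|\mathbf M\|_F^2=A_0^2$. Therefore, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
n\rad(\gcal_\kcal)=\ebb\sup_\kcal\sum_{j,k}v_{kj}\big(M_{kj}+Z_{jk}(\bu_j)\big)\leq R_VA_0+\ebb\sup_\kcal\sum_{j,k}v_{kj}Z_{jk}(\bu_j).
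\end{equation}

We first consider one neuron. Take $\lambda$ from Lemma~\ref{lem:offset}, put $\varepsilon=\ebb(\|\bX\bs\|_2-\lambda)_+$, and define
\[
D_{jk}(r)=\sup_{\|\bu\|_2\leq r}\big[|Z_{jk}(\bu)|-\lambda\|\bu\|_2\big],\qquad r\geq0.
\]
This is the larger of the two suprema obtained by replacing $|Z_{jk}|$ with $Z_{jk}$ and with $-Z_{jk}$. Both are nonnegative, as $\bu=0$ shows. So $D_{jk}(r)$ is nonnegative and at most their sum. Applying Lemma~\ref{lem:contraction} to each, with $h(\bu)=-\lambda\|\bu\|_2$ and $a_i(\bu)=\bx_i^\top\bu$, gives
\begin{equation}\label{eq:neuron}
\ebb D_{jk}(r)\leq2\,\ebb\sup_{\|\bu\|_2\leq r}\big[\bu^\top\bX\bs-\lambda\|\bu\|_2\big]=2r\varepsilon.
\end{equation}

We now add up the neurons. Let $(\bW,\bV)\in\kcal$. If $0<t\leq|v_{kj}|$, then $t\|\bu_j\|_2\leq\kappa(\bW,\bV)\leq R_\kappa$, and so $\|\bu_j\|_2\leq r(t):=\min\{R_W,R_\kappa/t\}$. Since $|v_{kj}|\leq R_V$ and $D_{jk}\geq0$, it follows that
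\begin{equation}\label{eq:integral}
v_{kj}Z_{jk}(\bu_j)-\lambda|v_{kj}|\|\bu_j\|_2\leq\int_0^{|v_{kj}|}\big[|Z_{jk}(\bu_j)|-\lambda\|\bu_j\|_2\big]\,\mathrm dt\leq\int_0^{R_V}D_{jk}(r(t))\,\mathrm dt.
\end{equation}
The last integrand is bounded and monotone in $t$, and it does not depend on $(\bW,\bV)$. We sum Eq.~\eqref{eq:integral} over $j$ and $k$, take the supremum and the expectation, and use Eq.~\eqref{eq:neuron} to obtain
\[
\ebb\sup_\kcal\sum_{j,k}v_{kj}Z_{jk}(\bu_j)\leq\lambda R_\kappa+2mc\,\varepsilon\int_0^{R_V}r(t)\,\mathrm dt\leq R_\kappa(\lambda+N\varepsilon).
\]
The second inequality holds because the integral equals $R_WR_V$ if $R_WR_V\leq R_\kappa$, and equals $R_\kappa(1+\log(R_WR_V/R_\kappa))$ otherwise. Lemma~\ref{lem:offset} and Eq.~\eqref{eq:split} now give Eq.~\eqref{eq:main}. The statement about $\wcal\times\vcal$ follows from Eq.~\eqref{eq:cs}, or directly from Eq.~\eqref{eq:split} if $R_WR_V=0$.
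\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lx}]
Apply Theorem~\ref{thm:main} with $R_\kappa=\kappa^*$. The number $q=R_WR_V\sqrt{cm}/\kappa^*$ is at least $1$ by Eq.~\eqref{eq:cs}, so
\[
1+\log_+(R_WR_V/\kappa^*)\leq1+\log q\leq\lceil\log_2(2q)\rceil.
\]
Thus $\sqrt{2\log N}\leq c_m/2$. This proves Eq.~\eqref{eq:lx-a} with the smaller constants, and Eq.~\eqref{eq:cs} gives Eq.~\eqref{eq:lx-b}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

This deduction follows \citep{lei2026}, and uses two standard facts about a fixed class $\gcal$ of $\rbb^c$-valued functions with losses in $[0,b]$. Let $L=\frac1n\ebb_{\bs}\sup_{g\in\gcal}\sum_i\sigma_i\ell_{y_i}(g(\bx_i))$. First, with probability at least $1-\eta$, the gap $F-F_S$ is at most $2L+3b(\log(2/\eta)/(2n))^{1/2}$ on all of $\gcal$~\citep[Theorem~3.3]{mohri2018}. Second, $L\leq\sqrt2G\,\rad(\gcal)$ for $G$-Lipschitz losses~\citep[Corollary~4]{maurer2016}.

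\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix positive integers $r_1,r_2,r_3$. Let $\kcal$ consist of the pairs with $\|\bW-\bW^{(0)}\|_F\leq r_1$, $\|\bV\|_F\leq r_2$ and $\kappa(\bW,\bV)\leq r_3$. Theorem~\ref{thm:main} applies with $(R_W,R_V,R_\kappa)=(r_1,r_2,r_3)$, and $N\leq N'$ because $r_3\geq1$. By the two facts above, Eq.~\eqref{eq:gen} with these integers holds on all of $\kcal$, outside an event of probability at most $\delta/\prod_{l=1}^3r_l(r_l+1)$. These numbers sum to $\delta$ over all triples, so a union bound finishes the proof.
\end{proof}

\section{Conclusion\label{sec:conclusion}}

We have proved the complexity bound of Lei and Xie, with smaller constants, from the contraction principle and a Gaussian integral. The argument treats the path-norm as an offset. Contraction preserves offsets, so neither homogeneity of the activation nor a partition of the neurons is required.

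Two directions seem worth pursuing. First, the reduction in Eq.~\eqref{eq:neuron} works for any norm on the displacements, with the dual norm of $\bX\bs$ in the definition of $\varepsilon$, and so it may be useful for other path-norms. Second, it would be valuable to know whether an offset can be carried through several hidden layers.

\end{document}
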